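\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vp}{\varepsilon}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\Sh}{\mathsf{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\Res}{Res}

\title{The complex double integrator with a stabilising saturated linear feedback has no global semialgebraic Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

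\begin{document}
\maketitle

\begin{abstract}
Consider the controllable single-input linear system on $\R^4$ with a double pair of non zero imaginary eigenvalues, and let its input be saturated. Chitour showed that a linear feedback makes it globally asymptotically stable. We prove that no stabilising linear feedback $K$ admits a radially unbounded semialgebraic Lyapunov function, even a non strict one. For the standard saturation, we quantify this obstruction. If a bounded forward invariant set contains the ball of radius $R$ about the origin, and its boundary lies on $q$ algebraic hypersurfaces of degree at most $d$, then $R\leq C_K(Cqd)^{d(2d+3)}$. For Chitour's low-gain feedback and $d$ large, the radius $(qd)^{\gamma d^2}$ is attained, with an absolute constant $\gamma>0$. For that feedback and a single hypersurface, the least degree is thus of order $\sqrt{\log R/\log\log R}$.
\end{abstract}

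\tableofcontents

\section{Introduction}\label{se:intro}
This paper is concerned with the Lyapunov functions available for a closed loop system
\begin{equation}\label{eq:sys}
\dot x=Ax-b\,\sigma(K^Tx),\qquad x,b,K\in\R^n,
\end{equation}
where the pair $(A,b)$ is controllable and $\sigma$ is a saturation function. The main example is the standard saturation $\sigma_s(\xi)=\xi/\max(1,|\xi|)$.

If no eigenvalue of $A$ has a positive real part, a bounded non linear feedback renders the origin globally asymptotically stable (GAS), cf.\ \cite{Teel,SSY}. A linear feedback cannot do so for a chain of three or more integrators \cite{Fuller,SY}. The classical positive results rest on simple functions: a quadratic form when $A$ is neutrally stable, and a quadratic form plus a primitive of $\sigma$ when a double integrator is also present \cite{TB}. For $\sigma_s$, both are piecewise quadratic. Larger classes are used in the numerical analysis of saturated systems, among them general piecewise quadratic functions \cite{DHTZ} and piecewise polynomial functions computed by sums of squares \cite{GMVZ}. All of these are semialgebraic.

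The complex double integrator is the case where $n=4$ and $A$ has two Jordan blocks of order two, with eigenvalues $\pm i\omega\neq0$. Its stabilisation by a linear feedback, recorded as open in \cite{LCC}, was achieved by Chitour \cite{Chitour}. The proof gives a strict Lyapunov function for an averaged system and estimates its increments along the true trajectories over suitable time intervals. It does not exhibit a Lyapunov function for the closed loop itself. One may therefore ask whether the theorem can be improved, perhaps with another gain, so as to come with a certificate of the usual kind.

We show that it cannot. Whatever the saturation function and the stabilising gain, no semialgebraic Lyapunov function proves even that trajectories are bounded (Theorem~\ref{th:main}). For $\sigma_s$, we also bound from below the algebraic complexity of every bounded forward invariant set containing a given ball. For the gain of \cite{Chitour}, a construction matches this bound up to a constant factor in the exponent, and one arctangent suffices to write a Lyapunov function outside a ball (Theorem~\ref{th:quant}).

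Several GAS polynomial vector fields are known to have no polynomial Lyapunov function \cite{AKP,AE,LF,ZZG}. The closest result we know of is in \cite{Planar}, where the transcendence of the exponential excludes every continuous semialgebraic weak Lyapunov function near the equilibrium of a GAS polynomial system. These vector fields are built for the purpose. Here the plant is given, the obstruction holds for all its stabilising linear feedbacks, and it lies at infinity. To our knowledge, no such result, qualitative or quantitative, was available for a plant that a saturated linear feedback globally stabilises.

The idea is the following. While the input is saturated, the motion during a time $t$ is a rotation of angle $t$ composed with a shear of amount $t$. At large amplitude the loop dissipates very little. As a result, the boundary of a large invariant set must follow some arc of this motion so closely that a small additional shear takes the arc out of the set. An algebraic boundary thus provides an accurate approximation of $t$ by an algebraic function of $e^{it}$. The Tur\'an--Nazarov inequality \cite{Nazarov} limits the accuracy of such approximations, and Hermite's classical approximants of the exponential attain the limit. Separating the rotation from the rest of a linear flow, in order to study its tame invariant sets, is an idea found in \cite{AKOW}. The order $d^2\log d$ is familiar from polynomial inequalities on the exponential curve \cite{CP}.

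We end with a conjecture. We expect that, whenever $A$ has a multiple non zero imaginary eigenvalue, no GAS single-input loop \eqref{eq:sys} has a radially unbounded semialgebraic Lyapunov function. Only the case $n=4$ is proved here.

\section{Notations and statements of the main results}\label{se:not}
We identify $\R^2$ with $\CC$, write $B_R$ for the open ball of radius $R$ about the origin, and set $\Delta f\big|_{t_1}^{t_2}=f(t_2)-f(t_1)$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

\begin{definition}[Saturation function]
A saturation function is an odd, non decreasing, globally Lipschitz map $\sigma:\R\to\R$ which is positive on $(0,\infty)$ and tends to $1$ at $+\infty$.
\end{definition}
After a rescaling of $b$, this includes all the saturations of \cite{Chitour}. We set
\[
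\Sigma(\xi)=\int_0^\xi\sigma,\qquad
\chi(\rho)=\sup_{s\geq\rho}\frac1s\Big(1+\max_{|\xi|\leq s}\big(|\xi|-\xi\sigma(\xi)\big)\Big).
\]
The function $\chi$ is non increasing, tends to zero at infinity, and satisfies $\chi(\rho)\geq1/\rho$. For $\sigma=\sigma_s$, one has $\chi(\rho)\leq2/\rho$.

Let $\omega>0$ and $b=(b_1,b_2)\in\CC^2$ with $b_2\neq0$, which is the controllability condition. The complex double integrator with feedback $K=(K_1,K_2)\in\CC^2$ is
\[
(S_K)\quad\left\{
\begin{array}{lll}
\dot x_1&=&i\omega x_1+x_2-b_1\sigma(K^Tx),\\
\dot x_2&=&i\omega x_2-b_2\sigma(K^Tx),
\end{array}\right.
\qquad K^Tx=\re(\bar K_1x_1+\bar K_2x_2).
\]
If $K_1=0$, the plane $x_2=0$ is filled with periodic orbits. Hence $K_1\neq0$ for every stabilising feedback. The feedback is determined by the two complex numbers
\[
a=\bar K_1b_2/\omega^2,\qquad c=(\bar K_1b_1+\bar K_2b_2)/\omega.
\]
Let $K^\vp$ be the feedback for which $(a,c)=(\vp^2,\vp)$. It is shown in \cite{Chitour}, whose parameter is our $2\pi\vp$, that $(S_{K^\vp})$ is GAS for small $\vp>0$ and for a class of saturations containing $\sigma_s$. Our proofs do not use this fact.

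\begin{definition}[Lyapunov function at infinity]
A continuous map $V:\R^4\to\R$ is a Lyapunov function at infinity for $(S_K)$ if $V(x)\to+\infty$ as $|x|\to\infty$ and $V$ is non increasing along every arc of trajectory lying outside some fixed ball.
\end{definition}

\begin{theorem}\label{th:main}
For every saturation function and every $K$ with $K_1\neq0$, the system $(S_K)$ has no semialgebraic Lyapunov function at infinity.
\end{theorem}

\begin{definition}[Type of a set]
Let $q,d\geq1$ be integers. A subset of $\R^4$ is of type $(q,d)$ if its boundary is contained in the union of the zero sets of $q$ non zero real polynomials of degree at most $d$. We denote by $\Rad_K(q,d)$ the supremum of the $R\geq0$ such that $B_R$ is contained in a bounded set of type $(q,d)$ which is forward invariant for $(S_K)$.
\end{definition}

\begin{theorem}\label{th:quant}
Let $\sigma=\sigma_s$. There exist absolute constants $C_*,\gamma,\vp_0>0$ with the following properties.
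\begin{description}
\item[$(i)$] If $K_1\neq0$, there is a constant $C_K$, depending only on $(S_K)$, such that
\[
\Rad_K(q,d)\leq C_K\,(C_*qd)^{d(2d+3)},\qquad q,d\geq1.
\]
\item[$(ii)$] If $K=K^\vp$ with $0<\vp<\vp_0$, there is $d_0$, depending only on $(S_K)$, such that
\[
\Rad_K(q,d)\geq(qd)^{\gamma d^2},\qquad q\geq1,\ d\geq d_0.
\]
Moreover, $(S_K)$ has a Lyapunov function at infinity which is equal to $V_1+V_2\arctan V_3$ on $\{K^Tx\neq0\}$, with $V_1,V_2,V_3$ semialgebraic.
\end{description}
\end{theorem}

\begin{remark}
By $(i)$, a bounded forward invariant set containing $B_R$ and delimited by quadrics needs at least a constant times $R^{1/14}$ of them. Under the assumptions of $(ii)$, $\log\Rad_K(q,d)$ is of order $d^2\log(qd)$. Thus, for fixed $d\geq d_0$, the least number of hypersurfaces is $R^{\Theta(1/d^2)}$ as $R\to\infty$, and for $q=1$ the least degree is $\Theta(\sqrt{\log R/\log\log R})$. We do not claim that the sets in $(ii)$ are sublevel sets of polynomials.
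\end{remark}

\begin{remark}
Passing to the rotating frame of \cite{Chitour} does not avoid Theorem~\ref{th:main}. Indeed, if $V(x,e^{i\omega t})$ were a time-varying Lyapunov function at infinity with $V$ continuous and semialgebraic, then $\min_{|\zeta|=1}V(x,\zeta)$ would be a time-invariant one, since $(S_K)$ is autonomous.
\end{remark}

\section{Proofs of Theorems~\ref{th:main} and \ref{th:quant}}\label{se:proof}
We first put the loop in normal form. As $K_1\neq0$, we can use the variables $z=\bar K_1x_1+\bar K_2x_2$ and $y=\bar K_1x_2/\omega$, together with the time $\omega t$. This gives
\begin{equation}\label{eq:T}
(T)\quad\left\{
\begin{array}{lll}
\dot z&=&iz+y-c\,\sigma(u),\\
\dot y&=&iy-a\,\sigma(u),
\end{array}\right.
\qquad u=\re z,\quad a\neq0.
\end{equation}
Types are preserved and radii change by bounded factors, so we work with $(T)$ and write $x=(z,y)$. Unless they are called absolute, the constants $C$ and those in $O(\cdot)$ may depend on $a,c,\sigma$. They never depend on the state, nor on $R,q,d$. Set
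\[
z=u+iv=re^{i\theta},\qquad \rho=\sqrt{r^2+|y|^2},\qquad \bar zy=D+iL,\qquad J=L+(\re a)\Sigma(u).
\]
On a fixed bounded time interval, the variation of constants formula gives
\begin{equation}\label{eq:free}
z(t)=e^{it}(z_0+ty_0)+O(1),\qquad y(t)=e^{it}y_0+O(1).
\end{equation}
The derivative of $\bar zy$ is $|y|^2-\sigma(u)(\bar cy+a\bar z)$, and $\dot u=-v+O(1+|y|)$. Hence
\begin{align}
\dot J&=-(\im a)\,u\sigma(u)+O(1+|y|),\label{eq:J}\\
\dot D&=|y|^2-a\,u\sigma(u)+O(|y|)\qquad\text{if }a\in\R.\label{eq:D}
\end{align}

\begin{lemma}\label{le:a}
If $a$ is not a positive real number, then $(T)$ has a trajectory which is unbounded in forward time.
\end{lemma}
\begin{proof}
Take $H=-\sign(\im a)J$ if $a\notin\R$, and $H=D$ if $a<0$. Then $H$ is unbounded from above, and $\dot H\geq\alpha|u|-C(1+|y|)$ for some $\alpha>0$. For an even integer $n$, \eqref{eq:free} yields
\begin{align*}
\int_0^{2\pi n}|u|\,dt&\geq4\sum_{k=0}^{n-1}|z_0+2\pi ky_0|-2\pi^2n|y_0|-C_n\\
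&\geq2|z_0|+(\pi n^2-2\pi^2n)|y_0|-C_n.
\end{align*}
Indeed, the sum is at least $|z_0|$, and pairing $k$ with $k+n/2$ shows that it is at least $\pi n^2|y_0|/2$. Fixing $n$ large, we get $\Delta H\big|_0^{2\pi n}\geq1$ for every initial state outside some closed ball. Start from a point where $H$ exceeds its maximum over that ball. By induction, $H(x(2\pi nj))\geq H(x(0))+j$ for all $j\geq0$.
\end{proof}

\subsection{An almost conserved energy}
In this subsection and the next one, $a>0$. Let $g$ be the $\pi$-periodic function given by
\[
g(\theta)=\sin\theta-\frac{2\theta}\pi,\qquad|\theta|\leq\frac\pi2.
\]
It is of class $C^1$, with $g'=|\cos\theta|-2/\pi$ and $|g|,|g'|\leq1$. For $zy\neq0$, define
\[
\beta=\sqrt{|y|^2+\frac{L^2}{|y|^2}},\qquad
\Gamma=\frac{|y|^2\beta}{\rho^2},\qquad
w=\frac D\rho\,g(\theta)+\frac{L\,\Sigma(u)}{\rho^2},\qquad
\psi=\frac D{\rho+\beta},
\]
and
\begin{equation}\label{eq:W}
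W_\pm=\frac{|y|^2}{2a}+\frac2\pi\rho+w\pm18\psi.
\end{equation}
The first two terms are, up to scaling, the large amplitude form of the Lyapunov function of the averaged system in \cite{Chitour}. The term $w$ is a first order averaging correction, and $\psi$ will absorb its errors. Note that
\begin{equation}\label{eq:Gamma}
|y|^2\beta^2=|y|^2\rho^2-D^2,\qquad\beta\leq\rho,\qquad
\Gamma\geq\frac{\max(|y|^3,|y||L|)}{\rho^2}.
\end{equation}
We have $|D|,|L|\leq r|y|$, $0\leq\Sigma(u)\leq r$, $|\nabla_z\theta|=1/r$, $|\nabla_z\beta|\leq1$ and $|\nabla_y\beta|\leq1+r/|y|$. It follows that, with an absolute constant $C$,
\begin{equation}\label{eq:grad}
|f|\leq C|y|,\qquad|\nabla_zf|\leq C|y|/\rho,\qquad|\nabla_yf|\leq C,\qquad f\in\{w,\psi\}.
\end{equation}
Extended by zero on $\{zy=0\}$, the functions $w$ and $\psi$ are thus Lipschitz on $\R^4$.

A non zero trajectory satisfies $zy\neq0$ for almost every $t$. Indeed, almost everywhere on $\{t:z=0\}$ one has $\dot z=0$, hence $y=0$. Almost everywhere on $\{t:y=0\}$ one has $\dot y=0$, hence $u=0$, hence $\dot u=0$ and $z=0$. Both sets are therefore negligible.

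\begin{lemma}\label{le:energy}
There is an absolute constant $C_0$ such that, almost everywhere along every non zero trajectory of $(T)$,
\[
\pm\Big(\dot W_\pm+\frac{2\sigma(u)\re(\bar cz)}{\pi\rho}\Big)\geq\Gamma-\chi(\rho)|y|-C_0\Big(a+\frac{|c||y|}\rho\Big).
\]
\end{lemma}
\begin{proof}
The vector field of $(T)$ is the sum of the rotation $\Rot=(iz,iy)$, the shear $\Sh=(y,0)$ and $-\sigma(u)(c,a)$. As a derivation, $\Rot$ annihilates $|y|,\rho,D,L,\beta$, while $\Rot\theta=1$ and $\Rot u=-v$. The shear annihilates $y,L,\beta$, and
\[
\Sh D=|y|^2,\qquad\Sh\rho=D/\rho,\qquad\Sh\theta=L/r^2,\qquad\Sh u=\re y.
\]
By \eqref{eq:grad}, the bracket on the left in the statement is equal to
\begin{equation}\label{eq:five}
-\sigma(u)\re y+\frac{2D}{\pi\rho}+\Rot w+\Sh w\pm18\,\Sh\psi,
\end{equation}
up to an error of at most $C_0(a+|c||y|/\rho)$. One has
\[
\Rot w=\frac{D|u|}{\rho r}-\frac{2D}{\pi\rho}-\frac{Lv\sigma(u)}{\rho^2},\qquad r^2\re y=uD-vL.
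\]
The first three terms of \eqref{eq:five} therefore add up to
\[
\frac{D(|u|-u\sigma(u))}{\rho^2}+\frac{D|u|(\rho-r)}{\rho^2r}-\frac{\sigma(u)|y|^2\re y}{\rho^2}.
\]
Since $\rho-r\leq|y|^2/\rho$, this has modulus at most $\chi(\rho)|y|+2\Gamma$. Next,
\[
\Sh w=\frac{|y|^2\beta^2}{\rho^3}g(\theta)+\frac{DL}{\rho r^2}g'(\theta)+\frac{L\sigma(u)\re y}{\rho^2}-\frac{2DL\Sigma(u)}{\rho^4}.
\]
By \eqref{eq:Gamma}, these terms are bounded by $\Gamma$, $2\Gamma$, $\Gamma$ and $2\Gamma$ respectively. For the second one, use the bound $|y||L|/(\rho r)$ if $r\geq|y|$, and the bound $|y|^2/\rho$ if $r\leq|y|$. Finally,
\[
\Sh\psi=\frac{|y|^2}{\rho+\beta}-\frac{D^2}{\rho(\rho+\beta)^2}=\frac{|y|^2\beta}{\rho(\rho+\beta)}\geq\frac\Gamma2.
\]
Thus $18\,\Sh\psi\geq9\Gamma$, while the other terms of \eqref{eq:five} total at most $\chi(\rho)|y|+8\Gamma$ in modulus.
\end{proof}

\subsection{Study of the invariant sets containing a large ball}
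For $x=(z,y)$ and $s\in\R$, set $x^{[s]}=(z+s(y+ia),y)$. The next proposition is the dynamical part of the argument. It assumes no regularity of the set $\Omega$.

\begin{proposition}\label{prop:key}
There exists $\bar C\geq1$ with the following property. Let $R\geq\bar C$ and $\bar C\chi(R/\bar C)\leq\eta\leq1$. Let $\Omega\supset B_R$ be bounded and forward invariant for $(T)$. Then there are a trajectory $x(\cdot)$ starting in $\Omega$ and a number $s\in\{-\eta,\eta\}$ such that
\[
u(t)>R,\qquad\dist\big(x(t)^{[s]},\Omega\big)\geq\eta/\bar C,\qquad t\in[0,1].
\]
\end{proposition}
\begin{proof}
The trajectory will come from a point of $\Omega$ which almost maximises a modified energy. Set
\[
E=|y|^2+\rho,\qquad Y=|y|^2-\frac{2a}\pi\rho,\qquad\phi=\frac{DY}{E^{3/2}},\qquad U=W_++\mu\phi.
\]
For $E\geq1$ one has $|\phi|\leq CE$, $|\nabla_z\phi|\leq C$, $|\nabla_y\phi|\leq C\sqrt E$ and $\Rot\phi=0$. Hence $|\dot\phi|\leq C\sqrt E$. There are constants $\mu_1>0$ and $\rho_1\geq1$ such that $E/C\leq U\leq CE$ whenever $0\leq\mu\leq\mu_1$ and $\rho\geq\rho_1$. On $\{\rho\geq\rho_1\}$, define
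\[
F=U^{3/2}-\lambda|J|.
\]
The parameters $\lambda\geq1$ and $\mu\in[0,\mu_1]$ are fixed in Step 1. Until a parameter is fixed, the constants do not depend on it. Throughout, $R$ is taken large enough.

Choose $x_0\in\Omega\cap\{\rho\geq\rho_1\}$ at which $F$ is within $1$ of its supremum over this set. The index $0$ denotes values at $x_0$, and we put $M=\sqrt{E_0}$. The point $(0,R/2)$ belongs to $\Omega$ and satisfies $J=0$. Hence $F_0\geq R^3/C$, which implies
\begin{equation}\label{eq:size}
M\geq R/C,\qquad|J_0|\leq CM^3/\lambda.
\end{equation}
The choice of $x_0$ and the convexity of $U\mapsto U^{3/2}$ give
\begin{equation}\label{eq:max}
U(x')-U_0\leq\frac CM\big(1+\lambda|J(x')-J_0|\big),\qquad x'\in\Omega\cap\{\rho\geq\rho_1\}.
\end{equation}
All the points used below satisfy $M^2/2\leq E\leq2M^2$. Since $E\leq\rho^2+\rho$, they satisfy $\rho\geq R/C_1$, with $C_1$ independent of $\lambda$ and $\mu$. Put $\chi_R=\chi(R/C_1)$. Then $\chi_R\to0$ as $R\to\infty$, and $1\leq C\chi_RM$.

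Consider the trajectory starting at $x_0$, for $t\in[0,8]$. It stays in $\Omega$. By \eqref{eq:T}, \eqref{eq:J} and \eqref{eq:D}, the quantities $E,Y,\rho,J$ vary by $O(M)$, and $D$ varies by $O(M^2)$. By Lemma~\ref{le:energy},
\begin{equation}\label{eq:loss}
\dot W_+\geq-C\chi_RM.
\end{equation}

\underline{Step 1.} We fix $\lambda$, $\mu$ and a constant $\delta>0$ in such a way that
\begin{equation}\label{eq:radial}
|D_0|\geq\delta M^3.
\end{equation}
Let $\delta\leq1/\lambda$ and suppose that \eqref{eq:radial} fails. Put $\nu=|y_0|/M\in[0,1]$, so that $\rho_0=(1-\nu^2)M^2$. From $\rho|y|\leq|D|+|L|+|y|^2$ and \eqref{eq:size}, we get
\[
\nu(1-\nu^2)\leq C/\lambda+C/M.
\]
The ratio $Y_0/M^2=\nu^2-\frac{2a}\pi(1-\nu^2)$ vanishes neither at $\nu=0$ nor at $\nu=1$. We can therefore fix $\lambda$ so large that $|Y_0|\geq\alpha M^2$, where $\alpha=\min(1/2,a/\pi)$.

By \eqref{eq:free}, $\int_0^{2\pi}|u|\,dt=4r_0+O(M)=4\rho_0+O(M)$. Hence \eqref{eq:D} gives
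\[
\Delta D\big|_0^{2\pi}=2\pi Y_0+O(\chi_RM^2).
\]
As $Y/E^{3/2}$ varies by $O(M^{-2})$, we obtain
\[
\Delta\phi\big|_0^{2\pi}=\frac{2\pi Y_0^2}{M^3}+O\big((\chi_R+\delta)M\big)\geq\alpha^2M,
\]
once $\delta$ is fixed small enough. Together with \eqref{eq:loss}, this yields $\Delta U\big|_0^{2\pi}\geq(\mu\alpha^2-C\chi_R)M$. On the other hand, \eqref{eq:max} yields $\Delta U\big|_0^{2\pi}\leq C\chi_RM$. These inequalities are incompatible if $\mu=C_2\chi_R$ with $C_2$ a large constant. This value is at most $\mu_1$ for $R$ large. We adopt it, and \eqref{eq:radial} follows.

\underline{Step 2.} By \eqref{eq:radial}, $r_0\geq\delta M^2$ and $|y_0|\geq\delta M$. Choose $t_1\in[0,2\pi]$ such that $e^{it_1}z_0$ is real and positive. For $t\in[t_1,t_1+1]$, \eqref{eq:free} gives $u(t)\geq r_0/2-CM>R$.

Fix such a time $t$, and let $s=\eta\sign D_0$ and $\hat x=x(t)^{[s]}$. On the segment from $x(t)$ to $\hat x$, one has $D=D_0+O(M^2)$ and $\rho=\rho_0+O(M)$, with $\delta M^2\leq\rho_0\leq M^2$. Using \eqref{eq:grad}, we get on this segment
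\[
\nabla_zU=\frac{2z}{\pi\rho}+O(\chi_R),\qquad\sign(D_0)\frac D\rho\geq\delta M-C.
\]
Integration along the segment gives $U(\hat x)-U(x(t))\geq(\delta\eta/2-C\chi_R)M$. Also, $U(x(t))-U_0\geq-C\chi_RM$, by \eqref{eq:loss} and the value of $\mu$. Since $\Sh L=0$ and $\Sigma$ is Lipschitz, $|J(\hat x)-J_0|\leq CM$.

Let $x'\in\Omega$ be at distance $\tau\leq1$ from $\hat x$. Between these two points, $|\nabla U|\leq CM$ and $|\nabla J|\leq CM^2$. Hence \eqref{eq:max} gives
\[
(\delta\eta/2-C\chi_R-C\tau)M\leq C(1+\tau M),
\]
and so $\eta\leq C(\chi_R+\tau)$. If $\bar C$ is large enough, the assumption on $\eta$ then forces $\tau\geq\eta/\bar C$. It remains to shift the time by $t_1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:main} and of Item $(i)$ of Theorem~\ref{th:quant}}
If $\sigma(u)$ is replaced by $1$, then $(T)$ becomes an affine system with equilibrium $x^*=(a-ic,-ia)$. For $p=(z_1,y_1)\in\CC^2$, set
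\[
X_p(t,s)=x^*+e^{it}(z_1+sy_1,\,y_1).
\]
The trajectories of the affine system are the curves $t\mapsto X_p(t,t)$, and $X_p(t,t)^{[s]}=X_p(t,t+s)$.

We use the Tur\'an--Nazarov inequality \cite{Nazarov} in the following form. There is an absolute constant $A_0$ such that, if $f(t)=\sum_{j=0}^nc_je^{i\lambda_jt}$ with $c_j\in\CC$ and $\lambda_j\in\R$, and if $I'$ is a subset of positive measure of a bounded interval $I$, then
\begin{equation}\label{eq:TN}
\sup_I|f|\leq\big(A_0|I|/|I'|\big)^n\sup_{I'}|f|.
\end{equation}
It also holds for linear combinations of the functions $t^me^{ijt}$, with integers $0\leq m\leq d$ and $|j|\leq d$, and with $n=(d+1)(2d+1)-1=d(2d+3)$. To see this, replace $t^m$ by $((e^{iht}-1)/(ih))^m$ and let $h\to0$.

\begin{lemma}\label{le:alg}
There is an absolute constant $C_*\geq1$ with the following property. Let $\Omega$ be an open set of type $(q,d)$, and let $p\in\CC^2$ and $s\in[-1,1]$ satisfy
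\[
X_p(t,t)\in\Omega,\qquad X_p(t,t+s)\notin\overline\Omega,\qquad t\in[0,1].
\]
Then $|s|\geq(C_*qd)^{-d(2d+3)}$.
\end{lemma}
\begin{proof}
Let $P_1,\dots,P_q$ be polynomials as in the definition of the type. The assumptions are open in $p$, so we may suppose that no $P_j$ vanishes at $X_p(0,0)=x^*+p$. For every $t\in[0,1]$, the segment between the two points of the statement meets $\partial\Omega$. Hence, for one of the functions $Q=P_j\circ X_p$, the closed set
\[
I'=\{t\in[0,1]:Q(t,t+s')=0\text{ for some real }s'\text{ with }|s'|\leq|s|\}
\]
has measure at least $1/q$. The function $Q$ is a trigonometric polynomial of degree at most $d$ in its first argument, and a polynomial of degree at most $d$ in the second. Set $f(t)=Q(t,t)$, $I=[0,1+2\pi d]$ and $S=\sup_I|f|$. We have $S\geq|f(0)|>0$.

Let $t\in I'$. By periodicity, the polynomial $\xi\mapsto Q(t,t+2\pi\xi)$ takes the value $f(t+2\pi k)$ at $\xi=k$, for $k=0,\dots,d$. Its $k$-th forward difference at zero is thus at most $2^kS$ in modulus. It has a real root $\xi$ with $|\xi|\leq|s|/2\pi$, and $|\binom\xi k|\leq|\xi|$ for $k\geq1$. Newton's interpolation formula at this root gives
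\[
|f(t)|\leq|\xi|\sum_{k=1}^d2^kS\leq2^d|s|S.
\]
By \eqref{eq:TN}, $S\leq\big(A_0(1+2\pi d)q\big)^{d(2d+3)}2^d|s|S$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Item $(i)$ of Theorem~\ref{th:quant}]
If $a$ is not a positive real number, Lemma~\ref{le:a} bounds $\Rad_K(q,d)$ independently of $q$ and $d$. Assume $a>0$, and let $\Omega\supset B_R$ be bounded, forward invariant and of type $(q,d)$. Its interior has the same properties, so we take $\Omega$ open. We may suppose $R\geq2\bar C^2$ and apply Proposition~\ref{prop:key} with $\eta=2\bar C^2/R$. Along the resulting arc $\sigma_s(u)=1$, so $x(t)=X_p(t,t)$ with $p=x(0)-x^*$. Lemma~\ref{le:alg} gives $R\leq2\bar C^2(C_*qd)^{d(2d+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $V$ is a semialgebraic Lyapunov function at infinity. For large $\ell$, the sets $\Omega_\ell=\{V<\ell\}$ are bounded and forward invariant, and they exhaust $\R^4$. Hence $a>0$ by Lemma~\ref{le:a}.

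By the Tarski--Seidenberg theorem, the relation $x\in\Omega_\ell+B_\tau$ is a Boolean combination of sign conditions on finitely many polynomials in $(x,\ell,\tau)$. For fixed $(\ell,\tau)$, every boundary point of $\Omega_\ell+B_\tau$ is a zero of one of those which do not vanish identically in $x$. All these open sets are therefore of one type $(q,d)$.

Fix $0<\eta<(C_*qd)^{-d(2d+3)}$ and $\tau=\eta/(3\bar C)$. For $R$ large, choose $\ell$ such that $B_R\subset\Omega_\ell$, and apply Proposition~\ref{prop:key} to $\Omega_\ell$. Along the resulting arc, $0\leq1-\sigma(u)\leq1-\sigma(R)$. With $p=x(0)-x^*$, it follows that
\[
|x(t)-X_p(t,t)|+|x(t)^{[s]}-X_p(t,t+s)|\leq C(1-\sigma(R)),\qquad t\in[0,1].
\]
The right-hand side is less than $\tau$ for $R$ large. Lemma~\ref{le:alg} then applies to $\Omega_\ell+B_\tau$, and contradicts the choice of $\eta=|s|$.
\end{proof}

\subsection{Proof of Item $(ii)$ of Theorem~\ref{th:quant}}
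From now on $\sigma=\sigma_s$, $(a,c)=(\vp^2,\vp)$ and $0<\vp<\vp_0:=1/(20C_0)$. We first give the Lyapunov function, and then replace its arctangent by an algebraic function.

\begin{lemma}\label{le:lyap}
There exists $\rho_2$ such that the function
\[
W=W_-+\frac\vp\pi\,\frac{uv}{1+\rho^2}
\]
satisfies $\dot W\leq-\vp/4$ almost everywhere along trajectories, as long as $\rho\geq\rho_2$.
\end{lemma}
\begin{proof}
For $\rho\geq1$, one has $u\sigma_s(u)/\rho\geq u^2/\rho^2-1/\rho$ and
\[
\frac d{dt}\,\frac{uv}{1+\rho^2}=\frac{u^2-v^2}{\rho^2}+O\Big(\frac{1+|y|}\rho\Big)=\frac{2u^2}{\rho^2}-1+O\Big(\frac{1+|y|}\rho\Big).
\]
Lemma~\ref{le:energy} and the bound $\chi(\rho)\leq2/\rho$ therefore give
\[
\dot W\leq-\frac\vp\pi+C_0\vp^2-\Gamma+C\,\frac{1+|y|}\rho.
\]
Since $\Gamma\geq\rho(|y|/\rho)^3$ and $\sup_{\xi\geq0}(C\xi-\rho\xi^3)=O(\rho^{-1/2})$, the sum of the last two terms is at most $C\rho^{-1/2}$. We conclude because $1/\pi-1/20>1/4$.
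\end{proof}

By \eqref{eq:W} and \eqref{eq:grad}, $W$ is a Lyapunov function at infinity. On $\{u\neq0\}$, it is the sum of a semialgebraic function and $-\frac{2D}{\pi\rho}\arctan(v/u)$. This proves the last assertion of Item $(ii)$. For the first one we need the following result, which is proved in the Appendix.

\begin{proposition}\label{prop:hermite}
There are absolute constants $t_0\in(0,1)$ and $C$ with the following property. For every integer $k\geq1$, there exist an odd analytic function $h:[-t_0,t_0]\to\R$ and a non zero complex polynomial $H$ in two variables, of degree at most $6k$, such that
\[
H(e^{it},h(t))=0,\qquad|h'(t)-1|\leq C\,(|t|/k)^{6k^2},\qquad|t|\leq t_0.
\]
\end{proposition}

\underline{Step 1. Construction of the set.} Fix an integer $n_0\geq\pi/(2t_0)$. Given $q\geq1$, split $[-\pi/2,\pi/2]$ into $n=n_0q$ intervals with centres $\theta_j$ and half-length $\ell=\pi/(2n)\leq t_0/q$. Put $\delta=(qk)^{-6k^2}$, where $k$ exceeds a threshold independent of $q$. On the $j$-th interval, define
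\[
\tilde g(\theta)=\sin\theta-\frac2\pi\Big(\theta_j+\frac\ell{h(\ell)}\,h(\theta-\theta_j)\Big),
\]
and extend $\tilde g$ by $\pi$-periodicity. Since $h$ is odd, $\tilde g$ agrees with $g$ at the endpoints of the intervals and is of class $C^1$. Moreover, $|\tilde g-g|+|\tilde g'-g'|\leq C\delta$. Set
\[
\widetilde W=W+\frac D\rho\,(\tilde g-g)(\theta).
\]
The added term and its derivative along $\Rot$ are $O(\delta|y|)$, and its gradient is $O(\delta)$. Its time derivative is thus $O(\delta(1+|y|))$. By Lemma~\ref{le:lyap}, there is $\alpha_1>0$ such that $\widetilde W$ is non increasing along trajectories in the region $\{\rho>\rho_2,\ |y|<\alpha_1/\delta\}$.

With $E=|y|^2+\rho$, one has $E/C-C\leq\widetilde W\leq C(E+1)$. For a small constant $\alpha_2>0$ and $k$ large, the set
\[
\Omega=\{\widetilde W<\alpha_2/\delta^2\}
\]
is therefore bounded, its closure lies in $\{|y|<\alpha_1/\delta\}$, and it contains $B_{\alpha_3/\delta}$, with $\alpha_3/\delta>\rho_2$. The constants $\alpha_i$ do not depend on $q$ or $k$. The boundary of $\Omega$ lies in the region above, so $\Omega$ is forward invariant.

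\underline{Step 2. Type of the set.} There are $2n$ angular sectors in the $z$-plane. In each of them, $\Sigma(u)$ has two polynomial expressions, according as $|u|\leq1$ or $|u|\geq1$. Fix one of these $4n$ regions. Let $t=\theta-\theta_j$, with $\theta$ reduced modulo $\pi$, so that $e^{it}=\zeta(x):=\pm e^{-i\theta_j}z/r$.

Where $D\neq0$, the equation $\widetilde W=\alpha_2/\delta^2$ can be solved for $h(t)$. It reads $h(t)=s(x)$, where $s$ is a rational function, of absolutely bounded degree, of the real coordinates of $x$ and of $r$, $\rho$ and $\beta_1=|y|^2\beta$. The squares of these three quantities are polynomials in $x$. Clearing denominators in $H(\zeta(x),s(x))$, we obtain a polynomial $G$ of degree $O(k)$ such that
\[
G_0(x):=G(x,r,\rho,\beta_1)
\]
vanishes on this part of $\partial\Omega$. The same formula defines an analytic function on the connected set $\{zy\neq0\}$. This function is not identically zero. Indeed, fix $z\neq0$ such that $H(\zeta,\cdot)\not\equiv0$, and let $y=\tau z$ with $\tau\to+\infty$. Then $|s(x)|\to\infty$, because $D/\rho$ stays bounded while the term $|y|^2/2a$ dominates the others.

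Consider the product over the eight choices of signs,
\[
\prod\big(Z-G(x,\pm r,\pm\rho,\pm\beta_1)\big)=\sum_{m=0}^8P_m(x)Z^m.
\]
The $P_m$ are polynomials of degree $O(k)$, and $\sum_mP_mG_0^m=0$. Let $m$ be the least index with $P_m\not\equiv0$. Dividing by $G_0^m$, which is non zero on a dense set, we see that $P_m$ vanishes wherever $G_0$ does. Its real or its imaginary part is a non zero real polynomial with the same property.

Adding the polynomial $D$, we have covered $\partial\Omega$ by $4n+1\leq5n_0q$ hypersurfaces of degree $O(k)$. Multiplying their equations in groups of at most $5n_0$, we find that $\Omega$ is of type $(q,C_3k)$, with $C_3$ an absolute integer.

Finally, for $d$ large, take $k=\lfloor d/C_3\rfloor$. Then $k\geq d/(2C_3)$ and $k^2\geq d$, so that
\[
\Rad_K(q,d)\geq(qk)^{6k^2}/C\geq(qd)^{3k^2}/C\geq(qd)^{k^2}\geq(qd)^{\gamma d^2},
\]
with $\gamma=1/(4C_3^2)$ and $C$ depending only on $(S_K)$. This completes the proof of Theorem~\ref{th:quant}.

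\section{Appendix}\label{se:app}
We prove Proposition~\ref{prop:hermite}. The function $Q$ below is Hermite's approximant. What has to be checked is that its zero set is a graph over an interval independent of $k$. All constants in this section are absolute.

Let $m=4k$, $N=2km=8k^2$ and $\Lambda=\{\pm\frac12,\pm\frac32,\dots,\pm(k-\frac12)\}$. Define
\[
\Pi(\xi)=\prod_{\lambda\in\Lambda}\Big(1-\frac\xi\lambda\Big),\qquad
p_\lambda(s)=\sqrt m\,\Res_{\xi=\lambda}\frac{e^{i(\xi-\lambda)s}}{\Pi(\xi)^m},\qquad
Q(t,s)=\sum_{\lambda\in\Lambda}e^{i\lambda t}p_\lambda(s).
\]
Each $p_\lambda$ is a polynomial of degree less than $m$. Hence $e^{i(k-1/2)t}Q(t,s)=H(e^{it},s)$ for a polynomial $H$ of degree at most $6k$.

\underline{Step 1. A uniform bound.} For an integer $0\leq l<k$,
\[
\Big|\frac{\Pi(l+1)}{\Pi(l)}\Big|=\frac{k+l+1/2}{k-l-1/2}\geq e^{(2l+1)/k}.
\]
As $\Pi$ is even, $|\Pi(l)|\geq e^{l^2/k}$ for every integer $|l|\leq k$. Keeping the factors of the two zeros nearest to $l$, we get, for $\tau\in\R$,
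\[
|\Pi(l+i\tau)|\geq e^{l^2/k}(1+4\tau^2)^{1/2}(1+4\tau^2/9)^{1/2}.
\]
Therefore, for $0\leq n<m$,
\begin{equation}\label{eq:line}
\sqrt m\int_\R\frac{|\frac12+i\tau|^n}{|\Pi(l+i\tau)|^m}\,d\tau
\leq\sqrt m\,e^{-4l^2}\int_\R\frac{d\tau}{1+2m\tau^2/9}\leq7e^{-4l^2}.
\end{equation}
The coefficient of $(is)^n/n!$ in $p_\lambda$ is the residue of $\sqrt m(\xi-\lambda)^n\Pi(\xi)^{-m}$ at $\lambda$. This residue is a difference of integrals along the lines $\re\xi=\lambda\pm\frac12$. By \eqref{eq:line}, $|p_\lambda(s)|\leq Ce^{|s|}e^{-4(|\lambda|-1/2)^2}$. Summing over $\lambda$, we obtain
\begin{equation}\label{eq:Qbound}
|Q(t,s)|\leq C,\qquad t,s\in\CC,\quad|t|,|s|\leq1.
\end{equation}

\underline{Step 2. Non degeneracy.} Put $I_l=\frac{\sqrt m}{2\pi}\int_\R\Pi(l+i\tau)^{-m}d\tau$. Then $p_\lambda(0)=I_{\lambda+1/2}-I_{\lambda-1/2}$. Moreover $I_{\pm k}=0$, since there is no pole beyond the corresponding lines. Summation by parts gives
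\[
\partial_tQ(0,0)=-i\sum_{|l|<k}I_l.
\]
Since $0<\Pi(i\tau)\leq e^{\pi^2\tau^2/2}$, one has $2\pi I_0\geq\sqrt{2/\pi}>3/4$. By \eqref{eq:line}, $2\pi\sum_{l\neq0}|I_l|\leq14\sum_{l\geq1}e^{-4l^2}<3/10$. Thus $|\partial_tQ(0,0)|\geq1/15$. In particular, $H\neq0$.

\underline{Step 3. Smallness on the diagonal.} The number $Q(t,t)$ is the sum of all the residues of $\sqrt m\,e^{i\xi t}\Pi(\xi)^{-m}$. It is thus $\sqrt m\prod_\lambda\lambda^m$ times the divided difference of $\xi\mapsto e^{i\xi t}$ at the points of $\Lambda$, each repeated $m$ times. A divided difference at $N$ real nodes is bounded by the maximum modulus of the derivative of order $N-1$ over their convex hull, divided by $(N-1)!$. Using $N!\geq(N/e)^N$, we get, for complex $|t|\leq1$,
\begin{equation}\label{eq:diag}
|Q(t,t)|\leq\frac{\sqrt m\,k^Ne^k|t|^{N-1}}{(N-1)!}
\leq\sqrt m\,Ne^k\Big(\frac e{8k}\Big)^N|t|^{N-1}\leq\frac{C|t|^{N-1}}{(2k)^N}.
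\end{equation}
In particular, $\partial_sQ(0,0)=-\partial_tQ(0,0)$.

\underline{Step 4. Conclusion.} By \eqref{eq:Qbound} and Cauchy's inequalities, $|\partial_sQ-\partial_sQ(0,0)|\leq1/30$ on a bidisc of absolute radius. On this bidisc, $|Q(t,s)-Q(t,s')|\geq|s-s'|/30$. The implicit function theorem, with these uniform bounds, gives an absolute $t_0\in(0,1/2)$ and a unique holomorphic function $h$ near $\{|t|\leq2t_0\}$ such that
\[
h(0)=0,\qquad Q(t,h(t))=0,\qquad|h(t)-t|\leq30\,|Q(t,t)|.
\]
The identities $Q(-t,-s)=-Q(t,s)$ and $\overline{Q(t,s)}=Q(-\bar t,-\bar s)$ show that $h$ is odd and real on the real axis. For $0<|t|\leq t_0$, we apply Cauchy's inequality on the circle of centre $t$ and radius $|t|$. With \eqref{eq:diag}, this gives
\[
|h'(t)-1|\leq Ck^{-N}|t|^{N-2}\leq C\,(|t|/k)^{6k^2},
\]
because $N-2\geq6k^2$. Proposition~\ref{prop:hermite} is proved.

\end{document}
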